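# Crossover Points Between Breadth-First Search and Tree Searches That Store Few States

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarting random walks can escape a plateau while holding only the initial and the current state. On a directed tree with branching factor $b$ and goals placed uniformly at depth $d$, they are known to match breadth-first search once there are about $(b-1)d$ goals. We determine how far this crossover point can be lowered by any algorithm that stores $k$ further states and obtains states only by generating successors. Let $\lambda$ be the $k$-fold iterated base-$b$ logarithm of $d$. With constant branching, the best crossover point is $(b-1)(\lambda\pm O(1))$. If vertices have between $1$ and $b$ successors, the worst-case crossover point is linear in $d$ for every fixed $k$. If dead ends are also allowed, it is $\Theta(\sqrt{\lambda b^d})$ for fixed $b$ and $k$ and large $d$. The lower bounds cover adaptive, randomized algorithms that know the goal depth and the number of goals.

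## 1 Introduction

A greedy planner that reaches a plateau or local minimum must search blindly for an exit. Breadth-first search (BrFS) does so without repeating work, but stores whole levels of the search space. Restarting random walks (RRW) store almost nothing, but pay for an entire path from the initial state on every attempt.

Platnick and Valenzano (2024) compared the two on trees with branching factor $b$ and $g$ uniformly placed goals at level $d$. For $d\ge3$, walks of the correct length match BrFS in expectation once $g\ge(b-1)(d-1)+1$. They call such a threshold the *crossover point*, and they propose hybrid methods as future work. Platnick et al. (2025) extend the analysis, and their threshold on these trees is again linear in $d$.

Both papers analyze particular algorithms. We ask how low the crossover point can be for *any* algorithm that stores about as few states as RRW. We allow $k$ extra stored states, called *checkpoints*, so RRW has $k=0$. Define

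$$\lambda_0(d)=d,\qquad \lambda_{j+1}(d)=\max\{1,\log_b\lambda_j(d)\},\qquad \lambda=\lambda_k(d).$$

For uniformly placed goals, our main results are as follows.

| Successors per vertex | Every algorithm loses to BrFS on some tree if | Some algorithm matches BrFS on every tree if |
|---|---|---|
| exactly $b$ | $g\le(b-1)(\lambda-5)$ | $g\ge(b-1)(\lambda+3)$ and $d\ge6$ |
| $1$ to $b$ | $g\le b\lfloor d/2^{7k+12}\rfloor$ | $g\ge\max\{2b,\ 4bd(2/3)^k\}$ |
| $0$ to $b$ | $g\le\frac16\sqrt{\lambda b^{d-1}}$ and $\lambda\ge48$ | $g\ge4b\sqrt{(\lambda+3)b^d}$ |

In the original setting, each checkpoint thus takes one logarithm of the depth, and no algorithm does better. Once vertices may have a single successor, a linear crossover point is the best possible for any fixed number of checkpoints. With dead ends, it is exponential. We also show that with constant branching, a crossover point of $O(b^3\lambda)$ needs neither knowledge of the depth nor uniformly placed goals.

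## 2 Preliminaries

A search task is a directed tree with root $v_{\mathcal I}$, ordered successors, and $g\ge1$ goals at level $d$. There are $N\ge g$ vertices at level $d$ and $N_{\mathcal O}$ at smaller levels. Throughout, $b\ge2$, and restrictions on the number of successors apply to vertices above level $d$. Unless stated otherwise, the goals are a uniformly random $g$-subset of level $d$.

### Breadth-First Search

Let $B$ be the number of goal tests made by BrFS. Always $B\ge N_{\mathcal O}+1$. Platnick and Valenzano (2024) show that in any fixed ordering of $N$ items, the first member of a uniformly random $g$-subset has expected position

$$\mu=(N+1)/(g+1).$$

Consequently $\mathbb E[B]=N_{\mathcal O}+\mu$.

### Algorithms with $k$ Checkpoints

A *$k$-checkpoint algorithm* has $k+1$ registers, each holding one vertex, initially the root. At no cost, it may copy one register into another or reset a register to the root. In one *step*, it replaces the vertex in a register by a chosen successor. It then learns whether that successor is a goal and how many successors it has.

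The algorithm learns nothing else about the tree. It is given $b$, $d$ and $g$, may use randomness, and may remember all of its past actions and observations. Its runtime $A$ is one plus the number of steps until a goal is generated, and is infinite if none ever is. As with RRW, a vertex is paid for each time it is generated.

An algorithm *matches* BrFS on a tree if $\mathbb E[A]\le\mathbb E[B]$, and *loses* otherwise. The crossover point of a class of trees is the least $g_0$ such that, for each $g\ge g_0$, some $k$-checkpoint algorithm matches BrFS on all trees in the class with $N\ge g$.

### Checkpointed Depth-First Search (CDFS)

Fix a level $t\ge1$ and call its vertices *targets*. The *height* of a vertex is $t$ minus its level. Algorithm 1 enumerates the targets of a tree without dead ends. It uses one working register and checkpoints $c_1,\dots,c_k$, and we write $c_{k+1}$ for the root.

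> **Algorithm 1: CDFS to level $t$**
>
> **Input:** heights $0=h_0\le h_1\le\dots\le h_{k+1}=t$
>
> For each target $z$ in depth-first order:
> 1. If $z$ is the first target, set $j=k+1$. Otherwise, let $y$ be the height of the lowest common ancestor of $z$ and the previous target, and take the least $j$ with $h_j\ge y$.
> 2. Copy $c_j$ into the working register and walk $h_j$ steps down to $z$. For each $i<j$, save the vertex of height $h_i$ in $c_i$.
> 3. Stop if $z$ is a goal.

To follow this order, CDFS needs only the successor indices and successor counts along its current path.

## 3 General Expected Runtime Analysis

A *discovery* is a step that generates a target for the first time. Our lower bounds multiply the number of discoveries needed by the cost of each. We begin with their number.

**Lemma 3.1.** *Suppose a uniformly random set of $w$ of the $Q$ targets is marked. Suppose an algorithm almost surely generates a marked target, and its observations until then do not depend on the marking. Then the expected number of discoveries, up to and including the first marked one, is $(Q+1)/(w+1)$.*

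*Proof.* Fix the algorithm's random choices. Until it meets a marked target, it discovers targets in a fixed order. The formula for $\mu$ applies to this order. ∎

We now turn to the cost. The *weight* of a vertex is the number of targets in its subtree. Just after a discovery, one register holds the new target, and we call the other $k$ registers *spare*. The *$y$-cover* of the discovery is the total weight of the spare registers of height at most $y$. Let $n(y)$ be the number of steps that generate a vertex of height $y$.

**Theorem 3.2.** *Let $0\le y<t$, and let $u\ge1$ be an integer. In any finite run on any tree, at most $u\cdot n(y)$ discoveries have a $y$-cover smaller than $u$.*

*Proof.* Cut the run just before each step that generates a vertex of height $y$. All registers start above height $y$, so no discovery precedes the first cut.

Consider one of the other $n(y)$ pieces, and the first discovery in it whose $y$-cover is smaller than $u$. No later step of the piece generates a vertex of height $y$. Hence each later discovery in the piece lies in the subtree of a vertex of height at most $y$ that is held in a register now. That register must be spare, since the remaining register holds a target that is already discovered. So at most $u-1$ further discoveries occur in the piece. ∎

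## 4 Comparing BrFS and Checkpointed Search on Regular Trees

We first show that a discovery costs $\lambda\pm O(1)$ steps when the branching factor is constant. In the next two proofs, $x_j=\lambda_{k+1-j}(t)$ for $1\le j\le k+1$. Thus $x_1=\lambda_k(t)$, $x_{k+1}=t$, and $1\le x_j\le x_{j+1}\le b^{x_j}$.

**Lemma 4.1.** *If every vertex above level $t$ has $b$ successors, then any run of a $k$-checkpoint algorithm with $m$ discoveries has at least $(\lfloor\lambda_k(t)\rfloor-3)m$ steps.*

*Proof.* Let $h_0=0$ and $h_1=\lfloor x_1\rfloor-3$. We may assume $h_1\ge1$, in which case $x_{j+1}=b^{x_j}$ for all $j$. Define

$$h_2=h_1+2b^{h_1},\qquad h_{j+1}=h_j+h_1b^{h_j}\quad(j\ge2).$$

We claim that $h_{k+1}\le t$. This is clear for $k=0$. Otherwise, $h_2\le3b^{h_1}\le x_2/2$. For $j\ge2$ we have $h_j\ge5$, so $4h_j\le b^{h_j}$. By induction,

$$h_{j+1}\le2h_jb^{h_j}\le b^{2h_j}/2\le x_{j+1}/2,$$

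which proves the claim.

Let $T_j$ be the number of steps that generate a vertex with height in $[h_j,h_{j+1})$. For $1\le j\le k$, choose $y_j$ in this interval with $(h_{j+1}-h_j)\,n(y_j)\le T_j$. Also fix any $y_0\in[0,h_1)$.

Assign to each discovery the least $j\ge0$ such that at most $j$ spare registers have height at most $y_j$. Such a $j\le k$ exists because there are only $k$ spare registers. By minimality, for each $i<j$, at least $i+1$ spare registers have height at most $y_i$. The $y_j$-cover is therefore at most $b^{y_0}+\dots+b^{y_{j-1}}$, which is less than $b^{h_j}$. Theorem 3.2 gives

$$m\le n(y_0)+(1+b^{y_0})\,n(y_1)+\sum_{j=2}^k b^{h_j}n(y_j),$$

where only the first term is present if $k=0$. Summing over the $h_1$ choices of $y_0$ yields

$$h_1m\le T_0+2b^{h_1}n(y_1)+\sum_{j=2}^k h_1b^{h_j}n(y_j)\le\sum_{j=0}^kT_j.\qquad∎$$

**Lemma 4.2.** *On the same trees, CDFS with suitable heights reaches its first $m$ targets in at most $t+(\lambda_k(t)+3)(m-1)$ steps. It reaches all targets in at most $(\lambda_k(t)+3)b^t$ steps.*

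*Proof.* After the first walk, CDFS generates the heights in $[h_j,h_{j+1})$ exactly when the target's ancestor of height $h_j$ changes. The first $m$ targets therefore cost $\sum_j(h_{j+1}-h_j)\lceil m/b^{h_j}\rceil$ steps. Writing

$$\sigma=\sum_{j=0}^k (h_{j+1}-h_j)/b^{h_j},$$

this is at most $t+\sigma(m-1)$, and it equals $\sigma b^t$ when $m=b^t$.

Take $h_j=\min\{t,\lceil x_j\rceil+j\}$ for $j\ge1$. The term $j=0$ of $\sigma$ is at most $x_1+2$. A term with $j\ge1$ vanishes if $h_j=t$. Otherwise,

$$h_{j+1}-h_j\le\lceil x_{j+1}\rceil\le b^{\lceil x_j\rceil}=b^{h_j-j}.$$

Hence $\sigma\le x_1+2+\sum_{j\ge1}b^{-j}\le x_1+3$. ∎

Together, these lemmas locate the crossover point to within $O(b)$ goals, uniformly in $k$ and $d$.

**Theorem 4.3.** *On a tree with constant branching factor $b$, the following hold.*

1. *If $g\le(b-1)(\lambda-5)$, then every $k$-checkpoint algorithm loses to BrFS.*
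2. *If $g\ge(b-1)(\lambda+3)$ and $d\ge6$, then CDFS matches BrFS.*

*Proof.* Here $N_{\mathcal O}=(N-1)/(b-1)$. Lemmas 3.1 and 4.1 give $\mathbb E[A]\ge1+(\lfloor\lambda\rfloor-3)\mu$ for every algorithm. In Case 1, integrality gives $g+1\le(b-1)(\lfloor\lambda\rfloor-4)$. Thus $(\lfloor\lambda\rfloor-4)\mu>N_{\mathcal O}$, and so $\mathbb E[A]>N_{\mathcal O}+\mu$.

For CDFS, Lemmas 3.1 and 4.2 give $\mathbb E[A]\le1+d+(\lambda+3)(\mu-1)$. In Case 2, $\mu-1\le(N-1)/g\le N_{\mathcal O}/(\lambda+3)$. Therefore

$$\mathbb E[B]-\mathbb E[A]\ge N_{\mathcal O}-d-(\lambda+2)(\mu-1)\ge\frac{N_{\mathcal O}}{\lambda+3}-d.$$

This is nonnegative because $\lambda\le d$ and $N_{\mathcal O}\ge2^d-1\ge d(d+3)$. ∎

For $k=0$, the theorem shows that the threshold of Platnick and Valenzano is within $O(b)$ of optimal. One checkpoint already helps on their example, which has $b=4$ and $d=6$. There RRW needs 16 goals. CDFS with $h_1=1$ has $\sigma=9/4$, and the bound $1+d+\sigma(\mu-1)$ shows that 3 goals suffice.

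CDFS relies on the exact depth and on uniformly placed goals, while RRW tolerates an overestimated depth and any placement. A hybrid of iterative deepening and short random walks removes both requirements.

**Theorem 4.4.** *On trees with constant branching factor $b$, there is a $k$-checkpoint algorithm, given neither $d$ nor $g$, with $\mathbb E[A]\le N_{\mathcal O}+1$ for every placement of $g\ge45b^3\lceil\lambda\rceil$ goals at level $d$.*

*Proof.* In round $t=1,2,\dots$, run CDFS to level $t$. From each target, continue with one uniform random walk of up to $\lceil\lambda_k(t)\rceil+10$ steps in the working register. Round $d$ is certain to succeed. With $\Lambda=\lceil\lambda\rceil$, a round $t\le d$ costs at most $15\Lambda b^t$ steps by Lemma 4.2.

Let $s$ be least with $b^{s-1}\ge45\Lambda$. Then $b^{s+1}<g\le b^d$, so $t_0=d-s\ge1$.

We check that the walks reach level $d$ from round $t_0$ onward. Let $a=\lceil\lambda_k(t_0)\rceil$. The function $\lambda_k$ is nondecreasing and 1-Lipschitz, so $\Lambda\le a+s$. If $s>a+10$, then $s\ge12$ and $2^{s-2}<45\Lambda\le45(2s-11)$, which is impossible. Hence $s\le a+10$, as required.

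In a round $t\in[t_0,d]$, a target with $g_v$ goals below it yields a goal with probability $g_v/b^{d-t}\ge g_v/b^s$. The round thus fails with probability at most $\exp(-g/b^s)\le e^{-b}\le1/(2b)$. The expected number of steps is at most

$$15\Lambda\Big(\sum_{t<t_0}b^t+\sum_{i\ge0}\frac{b^{t_0+i}}{(2b)^i}\Big)\le45\Lambda b^{d-s}\le b^{d-1}\le N_{\mathcal O}.\qquad∎$$

## 5 Comparing BrFS and Checkpointed Search on Irregular Trees

Irregular branching alone does little harm. If every vertex has between $2$ and $b$ successors, then a vertex of height $h\ge0$ has weight at least $2^h$, and $N-1\le(b-1)N_{\mathcal O}$. The proof of Theorem 4.3(2) then applies with $\lambda$ computed in base 2. We now show that single successors and dead ends each change the answer.

### Trees Without Dead Ends

The *$(K,L)$-skeleton* is a complete binary tree of depth $K$ in which every edge with $2^i$ leaves below it is replaced by a path of $L2^i$ edges. It has $2^K$ leaves, which we call *ends*. Its depth is $L(2^K-1)$, and it has $KL2^K$ edges. Each of its $K$ scales holds the same share of the edges, but a checkpoint can help at only a few scales.

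**Lemma 5.1.** *Suppose levels $t-L(2^K-1)$ through $t$ consist of disjoint $(K,L)$-skeletons. For every integer $p\ge0$, any run of a $k$-checkpoint algorithm with $m$ discoveries has at least $2^pL\,(K-p-k(p+1))\,m$ steps.*

*Proof.* For $0\le i<K$, let *zone $i$* be the $L2^i$ heights in $[L(2^i-1),L(2^{i+1}-1))$. Its vertices have weight $2^i$. Let $y_i$ minimize $n(y)$ over zone $i$.

Fix a discovery, and let $a_1,a_2,\dots$ be the zones of those spare registers that lie in a zone. Call an integer $i$ *rich* if

$$\sum_{r:\,a_r\le i}2^{a_r}\ge2^{i-p}.$$

We claim that at most $k(p+1)$ integers are rich. If two of the $a_r$ are equal, increasing one of them by 1 keeps every rich integer rich. So we may assume that the $a_r$ are distinct. A nonempty sum above is then less than $2^{a+1}$, where $a$ is the largest $a_r\le i$. A rich $i$ must therefore lie in $[a,a+p]$, which proves the claim.

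It follows that each discovery has $y_i$-cover less than $2^{i-p}$ for at least $K-p-k(p+1)$ values $i\in[p,K)$. By Theorem 3.2, each such $i$ accounts for at most $2^{i-p}n(y_i)$ discoveries. The number of steps is thus at least

$$\sum_{i=p}^{K-1}L2^in(y_i)\ge2^pL\,(K-p-k(p+1))\,m.\qquad∎$$

The next theorem bounds both the crossover point and the slowdown below it.

**Theorem 5.2.** *Consider trees in which every vertex has between $1$ and $b$ successors. Let $\gamma=\lceil g/b\rceil$ and $x=(d/\gamma)^{1/(k+1)}$.*

1. *If $g\le b\lfloor d/2^{7k+12}\rfloor$, then every $k$-checkpoint algorithm loses to BrFS on some such tree.*
2. *If $x\ge2^7$, then every $k$-checkpoint algorithm has $\mathbb E[A]\ge\frac{x}{2^{12}\log_2x}\,\mathbb E[B]$ on some such tree.*
3. *If $g\ge\max\{2b,4bd(2/3)^k\}$, then a randomized CDFS matches BrFS on all such trees.*
4. *If $x\ge1$, then a randomized CDFS has $\mathbb E[A]\le2x\,\mathbb E[B]$ on all such trees.*

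*Proof.* We begin with a construction for Cases 1 and 2. Let $K\ge2$ satisfy $d\ge32\gamma2^K$, and set

$$L=\lfloor d/2^{K+1}\rfloor\ge16\gamma,\qquad D=L2^K,\qquad s=K+3+\lceil\log_2\gamma\rceil.$$

Then $2D\le d\le17D/8$ and $8\gamma2^K\le2^s\le D$.

The tree starts with a path of $d-s-L(2^K-1)\ge0$ edges, followed by a $(K,L)$-skeleton. One end, chosen uniformly, is the root of a *bush*. The bush is a complete binary tree of depth $s-1$ whose leaves each have $b'=\min\{b,g\}$ successors. Every other end continues as a path of $s$ edges. All branches reach level $d$, and $N=2^K-1+b'2^{s-1}$.

The contributions to $\mathbb E[B]$ are bounded as follows.

- The initial path has at most $d-D+L\le3D/2$ vertices.
- The skeleton adds $KD$ vertices.
- The final paths add at most $2^Ks\le2^K(K+2+\gamma)\le(K+3)D/16$ vertices.
- The bush adds at most $2^s\le D$ vertices above level $d$.
- Since $b'\le g$ and $2^K\le 2^{s-1}$, we have $\mu\le2^{s-1}\le D/2$.

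Therefore

$$\mathbb E[B]\le(17K/16+4)D.\tag{1}$$

Since $b'\gamma\ge g$, the bush has at least $4g2^K$ vertices at level $d$. By a union bound, it contains all the goals with probability at least $3/4$. Conditioned on this event, its position is still uniform, and no observation depends on that position until its root is generated.

Take the ends as targets and mark the root of the bush. By Lemma 3.1, the conditional expected number of discoveries is at least $2^{K-1}$. Lemma 5.1 then gives

$$\mathbb E[A]\ge\tfrac38\,2^p\,(K-p-k(p+1))\,D.\tag{2}$$

This holds on average over the position of the bush, and so it holds for some position.

For Case 1, take $p=3$ and $K=7(k+1)$. The hypothesis gives $d\ge32\gamma2^K$. The right side of (2) is $(9k+12)D$, which exceeds the right side of (1).

For Case 2, take $p=\lfloor\log_2x\rfloor-7$ and $K=(k+1)(p+2)$. Then $2^K\le(x/32)^{k+1}\le d/(32\gamma)$. Line (2) gives $\mathbb E[A]\ge\frac38 2^p(k+2)D$, and line (1) gives $\mathbb E[B]\le4KD$. The ratio is at least $\frac{3}{32}2^p/(p+2)\ge x/(2^{12}\log_2x)$.

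We now turn to Cases 3 and 4. For a parameter $r\ge1$, run CDFS to level $d$ with $h_j=\lfloor d/r^{k+1-j}\rfloor$ for $j\ge1$. At each vertex, a fair coin decides whether the successors are taken in their given order or in reverse. Let $H=\max\{r,d/r^k\}$.

Consider a walk after the first, with $y$ and $j$ as in Algorithm 1. It generates $y-1$ new vertices above level $d$. If $j=1$, it costs at most $d/r^k$. If $j\ge2$, then $y>h_{j-1}$, so it costs $h_j\le ry$. In both cases the cost is at most $r(y-1)+H$.

Fix the goal set and one goal $z$. Of the vertices above level $d$, exactly $d$ are ancestors of $z$. Each of the others precedes $z$ in depth-first order with probability $1/2$. In expectation, at most $d+(N_{\mathcal O}-d)/2$ of these vertices are visited, and the first walk visits $d$ of them. The expected number of walks is $\mu$, so

$$\mathbb E[A]\le1+d+\tfrac r2(N_{\mathcal O}-d)+H(\mu-1).\tag{3}$$

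For Case 3, take $r=3/2$, so that $H-1\le g/(4b)$. Level $d-1$ has at least $N/b$ vertices, so $N-b\le b(N_{\mathcal O}-d)$. Since $g\ge b$, we have $\mu-1\le(N-b)/g$. Thus $(H-1)(\mu-1)\le(N_{\mathcal O}-d)/4$, and (3) is at most $N_{\mathcal O}+\mu$.

For Case 4, take $r=x$, so that $H=\gamma x$. We have $\gamma(\mu-1)\le\mu+N/b\le\mathbb E[B]$. The last term of (3) is therefore at most $x\,\mathbb E[B]$, and so is the sum of the others. ∎

The hard trees for given parameters differ only in the order of their successors. Cases 1 and 2 thus hold even if the algorithm knows the shape of the tree.

### Trees with Dead Ends

**Theorem 5.3.** *Consider trees in which every vertex has at most $b$ successors.*

1. *If $g\ge4b\sqrt{(\lambda+3)b^d}$, then some $k$-checkpoint algorithm matches BrFS on all such trees, for every placement of the goals.*
2. *If $\lambda\ge48$ and $g\le\frac16\sqrt{\lambda b^{d-1}}$, then every $k$-checkpoint algorithm loses to BrFS on some such tree.*
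3. *The conclusion of Case 2 also holds, for any $\lambda$, if $g\le b^{\lfloor d/2\rfloor-2^{7k+6}}$.*

*Proof.* For Case 1, let $t$ be least with $b^t\ge4b^d/g$. Since $4\le g\le b^d$, we have $1\le t\le d$. The algorithm repeats independent rounds. In each round, it simulates CDFS to level $t$ of the complete $b$-ary tree, omitting steps into vertices that do not exist. From each existing target, with probability $1/4$, it runs a uniform random walk to level $d$ or to a dead end.

A walk from a target with $g_v$ goals below it succeeds with probability at least $g_v/b^{d-t}$. A round therefore fails with probability at most $\exp(-g/(4b^{d-t}))<1/2$.

The random walks of a round lie in disjoint subtrees, and each of their steps leaves a different vertex above level $d$. Their expected total length is thus at most $N_{\mathcal O}/4$. By Lemma 4.2, the expected number of steps over all rounds is at most

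$$2(\lambda+3)b^t+\frac{N_{\mathcal O}}2\le\frac{8(\lambda+3)b^{d+1}}{g}+\frac{N_{\mathcal O}}2\le\frac g{2b}+\frac{N_{\mathcal O}}2\le N_{\mathcal O}.$$

The last inequality holds because the goals have at least $g/b$ parents.

In the other two cases we build trees with $N=g$, so that $\mu=1$. A *packed tree* with $q$ leaves is the subtree of a complete $b$-ary tree formed by the root and the paths to its first $q$ leaves. If its depth is at most $d$, it has at most $q+d$ vertices above its last level.

For Case 2, let $w=\lfloor\lambda/24\rfloor\ge\lambda/36$ and $G=\sqrt{wb^{d-1}}\ge g$. Let $t$ be least with $b^t\ge G$. Then $wb^{d-t}>G\ge g$. Since $w\le d$ and $d\ge48$, we also have $d/3\le t<d$ and $b^t\ge wd$.

Take a complete $b$-ary tree of depth $t$ and mark $w$ of its leaves uniformly at random. Attach to them packed trees of depth $d-t$ with $g$ leaves in total, which is possible because $wb^{d-t}\ge g$. All other vertices at level $t$ are dead ends. Then

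$$\mathbb E[B]\le2b^t+g+wd\le4b^t.$$

The function $f(z)=\max\{1,\log_bz\}$ satisfies $f(3z)\le3f(z)$, so $\lambda_k(t)\ge\lambda/3$. Hence $\lfloor\lambda_k(t)\rfloor-3\ge\lambda/3-4\ge4(w+1)$. Lemmas 3.1 and 4.1 give $\mathbb E[A]>4b^t$ on average over the marking, and therefore for some marking.

For Case 3, let $K=7(k+1)$ and $a=\lfloor d/2\rfloor-2^{K-1}$, so that $1\le g\le b^a$. Attach a $(K,1)$-skeleton to each leaf of a complete $b$-ary tree of depth $a$. This gives $Q=b^a2^K$ ends, all more than $a$ levels above level $d$. One uniformly chosen end carries a packed tree with $g$ leaves at level $d$, and the others are dead ends.

Since $3b^a\le Q$ and $d\le2a+1+2^K\le2Q$,

$$\mathbb E[B]\le2b^a+KQ+g+d\le(7k+10)Q.$$

Lemma 3.1 and Lemma 5.1 with $p=3$ give $\mathbb E[A]\ge(12k+16)Q$ for some choice of the end. ∎

For fixed $b$ and $k$, Cases 1 and 2 give a crossover point of $\Theta(\sqrt{\lambda b^d})$ as $d\to\infty$. Cases 1 and 3 show that it remains $b^{(1/2+o(1))d}$ for all $k\le\frac18\log_2d$.

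## 6 Discussion and Future Work

The value of a stored state depends sharply on the smallest branching factor. Fix $b$, and suppose we want a crossover point that does not grow with $d$. On regular trees this is possible exactly when $k\ge\log^*d-O(1)$, where $\log^*d$ counts the logarithms needed to bring $d$ down to 1. With single successors, $\Theta(\log d)$ checkpoints are necessary and sufficient. This suggests that one or two checkpoints capture most of the available gain on plateaus that branch everywhere, and that long forced action sequences call for more.

The model has limits. It treats states as opaque and actions as irreversible. If actions can be undone, a depth-first search needs no checkpoints, and our lower bounds do not apply. Counting states is also the right measure of memory only when a state is large compared with a list of action indices. Finally, our constants are not optimized, so for $k\ge1$ several of the lower bounds take effect only at very large depths.

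The closest earlier work is that of Platnick and Valenzano (2024) and Platnick et al. (2025), from which we take the cost measure, the BrFS formula and the notion of a crossover point. Neither gives lower bounds for general memory-limited algorithms. Recomputing search states from stored ancestors is well established in constraint programming (Schulte 1999), and Vernik, Tuisov, and Shleyfman (2026) keep a sparse set of states in greedy best-first search. Theorem 4.4 builds on iterative deepening (Korf 1985).

Checkpoint trade-offs for moving backward along a path are due to Griewank (1992), Ben-Amram and Petersen (2006), and Matias and Porat (2003). The last of these also treat trees, with $O(kd^{1/k})$ work per backward step. The geometric spacing in Theorem 5.2 comes from this literature. Its lower bounds concern a prescribed order of visits, whereas a search may choose its order and stop at any goal.

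Cutting a run into intervals, as in Theorem 3.2, is a standard pebbling technique (see Nordström 2015). Iterated logarithms also arise in a different pebble game, in which a tree is evaluated toward its root (Lee, Lee, and Jeong 2026). Carlson (1986) studies time–space trade-offs for tree traversal. We could not consult that paper, and it may overlap with the enumeration bounds in Lemmas 4.1 and 4.2.

Three questions remain open. Theorem 5.2 places the asymptotic gain per checkpoint between the factors $3/2$ and $128$, and we do not know the exact rate. With dead ends, we have not determined how many checkpoints make the crossover point bounded, although $d$ suffice by ordinary depth-first search. Finally, our upper bounds do not cover graphs with transpositions, where BrFS also benefits from duplicate detection.

## References

- Ben-Amram, A. M., and Petersen, H. 2006. Backing up in singly linked lists. *Journal of the ACM* 53(4).
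- Carlson, D. A. 1986. Time-space tradeoffs for tree search and traversal. *Fall Joint Computer Conference*.
- Griewank, A. 1992. Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation. *Optimization Methods and Software* 1(1).
- Korf, R. E. 1985. Depth-first iterative-deepening: An optimal admissible tree search. *Artificial Intelligence* 27(1).
- Lee, M.; Lee, S.; and Jeong, K. 2026. Optimal (parallel) spooky pebbling on binary trees. arXiv:2610.09434.
- Matias, Y., and Porat, E. 2003. Efficient pebbling for list traversal synopses. arXiv:cs/0306104.
- Nordström, J. 2015. New wine into old wineskins: A survey of some pebbling classics with supplemental results. Manuscript.
- Platnick, D.; Tomasz, D.; Earl, E.; Khanzadeh, S.; and Valenzano, R. 2025. Breadth-first search vs. restarting random walks for escaping uninformed heuristic regions. arXiv:2511.09549.
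- Platnick, D., and Valenzano, R. 2024. Expected runtime comparisons between breadth-first search and constant-depth restarting random walks. arXiv:2406.16697.
- Schulte, C. 1999. Comparing trailing and copying for constraint programming. *International Conference on Logic Programming*.
- Vernik, Y.; Tuisov, A.; and Shleyfman, A. 2026. GONDOR to the rescue: Satisficing planning with low memory. arXiv:2605.28454.
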